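# Identifiability of Stage-Varying Factor Models from Unlabeled Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional progression models assign each subject a hidden subtype and a hidden continuous stage, and let both the mean and the factor covariance of the biomarkers change with stage. The identifiability theorem for the ELPAC model of Ding et al. assumes that the within-stage covariances are already identified, and requires $R\ge 2K+1$ biomarkers for $K$ factors. We remove that premise and lower the requirement to the optimal $R\ge K+1$. Our key hypothesis is geometric: each mean trajectory meets every translate of its loading space at finitely many stages. Under it, the law of one unlabeled observation determines the Gaussian mixing measure, for any finite number of subtypes, continuous paths and arbitrary stage distributions. Explicit nondegeneracy conditions then identify the subtypes, loadings and noise variances, and identify the trajectories and activations up to a warp of stage. In ELPAC's spline parameterization the warp is fixed as well, without endpoint anchors. The proof uses two constructions: one interpolates between covariance subspaces, and the other localizes along the mean trajectory. Examples show that the geometric hypothesis cannot be dropped.

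## 1 Introduction

A cohort measured once does not reveal where each subject lies along a disease course. ELPAC [1] treats the subtype $c$ and the stage $S$ as latent. Given both, the biomarkers are Gaussian with mean $\theta_c(S)$ and covariance $A_c\,\mathrm{diag}(\nu_c(S))A_c^\top+D_c$. The loadings $A_c$ and activations $\nu_c$ receive a biological interpretation, so it matters whether the data determine them.

This question has two parts. First, the within-stage Gaussian laws must be extracted from their mixture. Second, their covariances must be split into loadings, activations and noise. Theorem 1 of [1] treats the second part, assuming $R\ge2K+1$, a row-deletion condition and pairwise distinct activation ratios. The first part is the premise of that theorem, and it remains a hypothesis in the full-model Proposition 1 of [1].

Earlier work covers the second part well. Factor analysis identifies noise variances from one covariance matrix [2], and changing factor variances supply further information [3]. With observed covariates, Ni [4] needs only one more measurement than factors. Mixture theory is less favorable to the first part. Finite Gaussian mixtures are identifiable [5], but general location-scale mixtures are not [6], and the heat equation is an obstruction even on compact parameter sets [7]. The hypothesis in [1] is motivated by a theorem of Bruni and Koch [8] on mixtures along smooth curves. Nguyen and Nguyen [9] recently showed that this theorem is false in general, and characterized the identifiable compact supports for univariate mixtures. Chakraborty and Nguyen [10] study mixtures of convolved measures on low-dimensional affine spaces. To our knowledge, none of these results recovers several unknown multivariate paths along which both the mean and the covariance vary.

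We solve the first part by using the factor structure. Within a subtype, the covariance is constant in the directions orthogonal to the loadings. If the mean moves in those directions, its motion separates the stages. The difficulty is that these directions are unknown and differ between subtypes, so there may be no direction in which all subtypes have constant variance.

The paper makes three contributions:

- We identify the mixing measure from the law of an unlabeled observation, under an explicit transversality condition and with no smoothness beyond continuity (Theorem 1(a)).
- We identify the number of subtypes, the numbers of factors and the dynamic factor blocks from as few as $K+1$ biomarkers, with no ratio or row-deletion condition (Theorem 1(b)). This count is optimal.
- We identify ELPAC's trajectories, factor blocks and stage laws with neither a mixing-family hypothesis nor anchors (Corollary 1). We also show that marginals of dimension $K+2$ can suffice (Corollary 2).

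## 2 Method

**Table 1: Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $R$; $C$; $K_c$ | numbers of biomarkers, subtypes, factors | $\pi_c$; $P_c$ | subtype weight; stage law |
| $\theta_c$; $\Sigma_c$ | mean path; covariance path | $A_c$; $\nu_c$; $D_c$ | loadings; activations; noise |
| $\gamma_c$; $\Gamma_c$ | $(\theta_c,\Sigma_c)$; its image | $G$; $\sigma$ | mixing measure; signed measure |
| $z=(\mu,\Sigma)$ | Gaussian parameter | $\mathcal F$; $\mathcal V$ | covariance flat; its direction |

### 2.1 Problem formulation

A *specification* $\Psi$ consists of a finite number $C$ of subtypes and, for each subtype $c$:

- a weight $\pi_c>0$, with $\sum_c\pi_c=1$, and a probability measure $P_c$ on $[0,1]$;
- continuous paths $\theta_c:[0,1]\to\mathbb R^R$ and $\nu_c:[0,1]\to(0,\infty)^{K_c}$;
- a matrix $A_c\in\mathbb R^{R\times K_c}$ of full column rank and a positive diagonal matrix $D_c$.

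We draw $c$ with probability $\pi_c$, draw $S\sim P_c$, and observe only $Y$, where
$$
Y\mid c,S\sim\mathcal N\big(\theta_c(S),\Sigma_c(S)\big),\qquad \Sigma_c(s)=A_c\,\mathrm{diag}(\nu_c(s))A_c^\top+D_c .
$$
The *mixing measure* $G$ is the law of $\gamma_c(S)=(\theta_c(S),\Sigma_c(S))$.

For $z=(\mu,\Sigma)$, with $\mu$ real and $\Sigma$ any real symmetric matrix, put
$$
e_z(t)=\exp\big(\mu^\top t+\tfrac12t^\top\Sigma t\big),\qquad t\in\mathbb C^R .
$$
A compactly supported finite signed measure $\sigma$ is *null* if $\int e_z(t)\,\sigma(dz)=0$ for all $t$. Two specifications give the same law of $Y$ exactly when $G-G'$ is null.

### 2.2 Construction I: interpolation between covariance flats

A *flat* is a set of real symmetric matrices of the form
$$
\mathcal F(D,\mathcal V)=\{\Sigma:(\Sigma-D)u=0\text{ for all }u\perp\mathcal V\},
$$
where $D$ is symmetric and the *direction* $\mathcal V$ is a subspace of $\mathbb R^R$. For any $\Sigma\in\mathcal F$ we have $\mathcal V=\{v:\Sigma+vv^\top\in\mathcal F\}$, so smaller flats have smaller directions. Single matrices are flats, and so are nonempty intersections of flats. The path $\Sigma_c$ lies in $\mathcal F(D_c,\mathrm{col}A_c)$.

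If $\Sigma u=w$, then $e_z$ is an eigenfunction of $u^\top\nabla-w^\top t$. The first construction suppresses several such operators at once, although they need not commute. For an entire function $f=\sum_\alpha f_\alpha t^\alpha$, define the submultiplicative norm
$$
\|f\|_n=\sum_\alpha|f_\alpha|\,n^{|\alpha|/2}.
$$

**Lemma 1 (Interpolation).** *Let $L_j=p_j^\top\nabla-q_j^\top t$ for $j=1,\dots,m$, with $p_j,q_j\in\mathbb C^R$ and $q_j\ne0$. There is a constant $B_0\ge1$ with the following property. For each $n\ge1$ and each $t_0\in\mathbb C^R$ with $|t_0|\le1$, some finite linear combination $\ell_n$ of Taylor coefficients satisfies:*

*(a) $|\ell_n(f)|\le B_0^n\|f\|_n$ for every entire $f$;*

*(b) $\ell_n(f)=0$ whenever $f$ is entire and $L_j^nf=0$ for some $j$;*

*(c) $\ell_n(P)=P(t_0)$ for every polynomial $P$ of degree less than $n$.*

The proof uses the classical Fock inner product [11]. Eliminating components by successive directional operators is familiar from proofs of the Darmois–Skitovich theorem [12].

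### 2.3 Construction II: localization along the mean trajectory

Let $\mathcal F_0$ be a flat with direction $\mathcal V_0$, and let $\Omega\subset\mathbb R^R\times\mathcal F_0$ be compact. The *fiber* of a point $(\mu,\Sigma)\in\Omega$ is $\{(\mu',\Sigma')\in\Omega:\mu'-\mu\in\mathcal V_0\}$. The second construction combines $\ell_n$ with a polynomial cutoff around one fiber. It gives the following result.

**Proposition 1 (Local cancellation).** *Let $\mathcal F_0,\dots,\mathcal F_m$ be flats, and let $\sigma_j$ be a finite signed measure with compact support in $\mathbb R^R\times\mathcal F_j$. Suppose that $\sum_j\sigma_j$ is null and that $\sigma_0$ is carried by $\Omega$. Let $E$ be the set of $(\mu,\Sigma)\in\Omega$ that have a finite fiber and satisfy $\Sigma\notin\mathcal F_1\cup\dots\cup\mathcal F_m$. Then $|\sigma_0|(E)=0$.*

A univariate precursor is the localization of null measures across gaps between variance levels in [9]. Proposition 1 needs no gap, since the supports of the $\sigma_j$ may meet.

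### 2.4 Identifiability with latent subtype and stage

We use three conditions on a specification.

- **(T) Transversality.** For each $c$, every translate of $\mathrm{col}A_c$ contains $\theta_c(s)$ for only finitely many $s$.
- **(S) Distinct states.** The map $(c,s)\mapsto\gamma_c(s)$ is injective, and each $P_c$ has support $[0,1]$.
- **(F) Factor structure.** Each $A_c$ is lower triangular with unit diagonal. Each activation is non-constant, and each loading column has at least two nonzero entries.

The unit diagonal only fixes the scale of each factor. Condition (S) allows subtypes to share mean values, such as a healthy origin, provided their covariances differ there. A variant of (T) needs to be imposed only on the true specification:

- **(T′)** All $K_c$ equal $K$. Each $P_c$ has a density, and each $\theta_c$ is absolutely continuous with $\dot\theta_c(s)\notin\mathrm{col}A_c$ for almost every $s$. Each $\nu_{c,k}(S)$ has an atomless law when $S\sim P_c$.

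**Theorem 1 (Identifiability from unlabeled snapshots).** *Let $\Psi$ and $\Psi'$ give the same law of $Y$. Assume that either*

*(i) both satisfy (T); or*

*(ii) $\Psi$ satisfies (T′), and every subtype of $\Psi'$ has at most $K$ factors and a mean path of bounded variation.*

*Then the following hold.*

*(a) $G=G'$.*

*(b) Suppose both specifications also satisfy (S) and (F). Then $C=C'$ and, after relabeling subtypes,*
$$
\pi_c=\pi_c',\qquad K_c=K_c',\qquad A_c=A_c',\qquad D_c=D_c' .
$$
*Moreover, there is a homeomorphism $\varphi_c$ of $[0,1]$ that carries $P_c$ to $P'_c$ and satisfies $\theta_c=\theta'_c\circ\varphi_c$ and $\nu_c=\nu'_c\circ\varphi_c$. In case (ii), the only part of (F) required of $\Psi'$ is the triangular normalization.*

*Proof sketch.* **(1)** In case (i), split $G-G'$ according to the smallest intersection of subtype flats that contains each covariance. If any piece is nonzero, Proposition 1 applied to a maximal one gives a contradiction. **(2)** In case (ii), Proposition 1 shows that $G$ and $G'$ agree on a set of full $G$-measure. **(3)** Under (S), the connected components of the support of $G$ are the subtypes. **(4)** Differences of covariances along a component determine the loadings, and then the noise. The full proof is in Appendix C.1.

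If the covariance path is supplied, as in [1], step (4) alone recovers the factor block under (F). That step is elementary and close in spirit to [3, 4]. The main new content is part (a).

### 2.5 Full-model identification

We use the following features of ELPAC [1, §2].

- The mean $\theta_c$ is continuous and is cubic on each shell $[(j-1)/J,j/J]$, with increment $V_{c,j}/J$ over that shell.
- Each coordinate of $V_{c,j}$ is zero or has a sign prescribed for that biomarker.
- The matrix $A_c\in\mathbb R^{R\times K}$ is lower triangular with positive diagonal.
- Each $\log\nu_{c,k}$ is a continuous B-spline expansion whose coefficients sum to zero.
- Given the covariates, each $P_c$ is logit-normal.

**Corollary 1 (ELPAC without anchors).** *Fix the covariates, and consider the ELPAC parameters that satisfy (S). Suppose that at the true parameter $V_{c,j}\notin\mathrm{col}A_c$ for all $c$ and $1\le j\le J$, every loading column has at least two nonzero entries, and no activation is constant on an interval. Then the law of $Y$ for an unlabeled subject determines $(\pi_c,P_c,\theta_c,A_c,\nu_c,D_c)_c$ up to a permutation of subtypes. No stage warp remains.*

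The next corollary applies when biomarkers are missing completely at random and only small panels are observed together.

**Corollary 2 (Small panels).** *Let all subtypes of $\Psi$ and $\Psi'$ have $K$ factors, and put $\mathcal O=\{1,\dots,K+1\}$. Suppose that the restrictions of both specifications to the coordinates $\mathcal O$ satisfy (T), (S) and (F). If they give the same law of $(Y_{\mathcal O},Y_r)$ for every $r$, then the conclusions of Theorem 1(b) hold.*

## 3 Examples

The examples below show which hypotheses are needed.

**The count $R=K+1$ is attained.** Let every $A_c$ be $I_K$ with a row of ones appended. Take $\theta_c(s)=(0,\dots,0,s)^\top$, $D_c=cI$, uniform stages, and any continuous non-constant positive activations. Conditions (T) and (F) are immediate. Condition (S) holds because a nonzero multiple of $I_{K+1}$ has rank greater than $K$. Theorem 1 therefore identifies any number of such subtypes, even though they all have the same mean trajectory.

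**The count cannot be lowered.** If column $k$ of $A_c$ is the $k$th coordinate vector, we can subtract a small $\varepsilon$ from $(D_c)_{kk}$ and add it to $\nu_{c,k}$ without changing $\Sigma_c$. So the two-entry condition is necessary in our class. When $R=K$, the last column of a triangular loading matrix always violates it.

**Without transversality, activations can be lost.** We adapt the Brownian exit construction of [9]. Let $K=1$, $R\ge3$, $A=a=(1,\dots,1)^\top$ and $0<\kappa<1$. For a standard Brownian motion $W$, set
$$
\tau=\inf\{t:W_t^2\ge\kappa-t\},\qquad S=\tfrac12\big(1+W_\tau/\sqrt\kappa\big),
$$
$$
\theta(s)=\sqrt\kappa\,(2s-1)\,a,\qquad \nu(s)=1-\kappa+\kappa(2s-1)^2 .
$$
Then $\theta(S)=aW_\tau$ and $\nu(S)=1-\tau$. The strong Markov property gives $Y\sim\mathcal N(0,aa^\top+D)$ for every $\kappa$, although the range of $\nu$ depends on $\kappa$.

The stage has full support, because $W$ stays close to any given linear path from $0$ with positive probability. Thus (S) and (F) hold, as do the dimension, row-deletion and ratio conditions of [1].

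**Without transversality, the number of subtypes can be lost.** Put $(q_1,q_2,q_3,q_4)=(x^2,y^2,xy,-xy)$ and
$$
I_{ij}=\int_0^1e^{(1-s)q_i+sq_j}\,ds=\frac{e^{q_i}-e^{q_j}}{q_i-q_j}.
$$
Then
$$
\tfrac14(I_{13}+I_{14}+I_{23}+I_{24})=\tfrac12(I_{12}+I_{34}).\tag{1}
$$
The coefficients of $e^{q_1}$ and $e^{q_3}$ on the two sides agree because
$$
\frac1{x^2-xy}+\frac1{x^2+xy}=\frac2{x^2-y^2},\qquad \frac1{xy-x^2}+\frac1{xy-y^2}=\frac1{xy},
$$
and the other two follow by symmetry.

Let $N_i$ be the Hessian of $q_i+x^2+y^2$, which is positive definite, and let $H\in\mathbb R^{R\times2}$ have rank two. Two positive definite matrices can be simultaneously diagonalized by congruence. Hence each path $H((1-s)N_i+sN_j)H^\top+I$ is a two-factor covariance path, with loadings that need not be triangular. With zero means and uniform stages, (1) shows that four subtypes give the same law as two subtypes with a different mixing measure.

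## 4 Discussion

Motion of the mean outside the loading space can replace an observed auxiliary variable. In ELPAC this amounts to one rank check per subtype and shell. Under the conditions of Corollary 1, anchors supply clinical names for the subtypes and may help estimation, but identification does not depend on them.

**Limitations.** The results concern population laws and give no estimation rate. The proofs use Gaussian residuals and bounded paths. Condition (T) cannot be dropped, but we do not claim that it is necessary for each individual specification. In particular, our theorem does not contain the univariate classification of [9]. Corollary 1 identifies $\theta_c$, not the separate onset and magnitude parameters that generate its velocities. A subject's own subtype and stage are determined only through their conditional law.

## A Appendix roadmap

Appendix B proves Lemma 1 and Proposition 1. Appendix C derives Theorem 1 and its corollaries. The letter $B$ denotes a constant that does not depend on $n$ and may change between occurrences.

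## B Details of the two constructions

### B.1 Proof of Lemma 1

**Step 1 (a common annihilator).** Put $n_j=2^{j-1}n$, $N=\sum_jn_j=(2^m-1)n$ and
$$
T=L_m^{n_m}\cdots L_1^{n_1}.
$$
The commutators $[L_j,L_i]$ are scalars, so
$$
L_j^{k+1}L_i=L_iL_j^{k+1}+(k+1)[L_j,L_i]L_j^k .
$$
Thus $L_i$ maps $\ker L_j^k$ into $\ker L_j^{k+1}$. Since $n+n_1+\dots+n_{j-1}=n_j$, the equation $L_j^nf=0$ implies $Tf=0$.

**Step 2 (a lower bound).** For $r\ge1$, give the polynomials the Hermitian inner product in which the monomials are orthogonal and $\|t^\alpha\|_F^2=\alpha!\,r^{2|\alpha|}$. The adjoint of multiplication by $t_i$ is $r^2\partial_i$. Hence
$$
L_j^*=r^{-2}\bar p_j^\top t-r^2\bar q_j^\top\nabla,\qquad [L_j^*,L_j]=\kappa_j:=r^2|q_j|^2-r^{-2}|p_j|^2 .
$$
Fix $r$ so large that every $\kappa_j\ge1$. The commutation relation gives the normal-ordering identity
$$
(L_j^*)^kL_j^k=\sum_{l=0}^k\binom kl^2\,l!\,\kappa_j^l\,L_j^{k-l}(L_j^*)^{k-l}.
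$$
Every summand is positive semidefinite, so $\|L_j^kP\|_F^2\ge k!\,\|P\|_F^2$ for all polynomials $P$. Since $n_j!\ge(n/e)^{n_j}$, we obtain
$$
\|TP\|_F\ge(n/e)^{N/2}\|P\|_F .\tag{2}
$$

**Step 3 (the functional).** By Cauchy–Schwarz, $|P(t_0)|\le e^{1/2}\|P\|_F$. By (2), the map $TP\mapsto P(t_0)$ is well defined on $\{TP:\deg P<n\}$. It is represented by a polynomial $Q$ in that space, with
$$
\langle TP,Q\rangle=P(t_0),\qquad \deg Q<n+N,\qquad \|Q\|_F\le e^{1/2}(e/n)^{N/2}.
$$
For entire $f$ define $\ell_n(f)=\langle Tf,Q\rangle=\langle f,T^*Q\rangle$. Both pairings are finite sums. Property (c) holds by construction, and (b) follows from Step 1.

On polynomials of degree at most $d$, each $L_j^*$ has norm at most $B\sqrt{d+1}$. Therefore $\|T^*Q\|_F\le(B\sqrt n)^N\|Q\|_F\le B^n$. Also $\deg T^*Q<2^{m+1}n$, and for $|\alpha|<2^{m+1}n$,
$$
\|t^\alpha\|_F\le(2^{m+1}r^2n)^{|\alpha|/2}\le B^nn^{|\alpha|/2}.
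$$
Applying Cauchy–Schwarz to each monomial of $f$ gives (a), with a constant independent of $t_0$. ∎

### B.2 Two auxiliary facts

The first fact is a standard consequence of the two-constants principle [13]. The second is classical.

**Lemma 2.** *Let $\Phi_n$ be entire on $\mathbb C^d$, and suppose the functions $v_n=n^{-1}\log|\Phi_n|$ are uniformly bounded above on each compact set. If $v_n\to-\infty$ pointwise on $\mathbb R^d$, then $v_n\to-\infty$ locally uniformly on $\mathbb C^d$.*

*Proof.* First let $d=1$. A nonreal point lies in a half-disc whose diameter is on the real axis. The value of $v_n$ there is at most its boundary average with respect to harmonic measure. The diameter has positive harmonic measure, so Fatou's lemma shows that this average tends to $-\infty$. Applying this to one coordinate at a time gives pointwise convergence on $\mathbb C^d$.

Now let $v_n\le B$ on the ball of radius $2\rho+1$ about $0$. For $|\eta|\le\rho$, apply the sub-mean inequality to the nonpositive function $v_n-B$ on the ball of radius $\rho+1$ about $\eta$. This gives
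$$
v_n(\eta)-B\le c_\rho\int_{|\zeta|\le1}(v_n(\zeta)-B)\,d\zeta,\qquad c_\rho>0 .
$$
The right side tends to $-\infty$ by Fatou's lemma. ∎

**Lemma 3.** *The exponentials of finitely many distinct complex polynomials that vanish at $0$ are linearly independent.*

*Proof.* Restrict to a line through $0$ on which the polynomials $Q_a$ remain distinct. We show by induction on the number of terms that $\sum_aP_ae^{Q_a}=0$, with polynomials $P_a$, forces every $P_a=0$. Divide by $e^{Q_1}$ and differentiate until the first term disappears. Each differentiation replaces $P_a$ by $P_a'+(Q_a-Q_1)'P_a$. For $a\ne1$ this is nonzero whenever $P_a$ is nonzero. The induction hypothesis gives $P_a=0$ for $a\ne1$, and then $P_1=0$. ∎

### B.3 Proof of Proposition 1

Let $U=\mathcal V_0^\perp$, identified with $\mathbb R^d$ through an orthonormal basis. The case $d=0$ is allowed. Let $x(z)\in\mathbb R^d$ be the projection of $\mu$ onto $U$. The fibers are the level sets of $x$ in $\Omega$.

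The set of points whose fiber has at least $k$ elements is a countable union of compact sets, so $E$ is Borel. By the Lindelöf property, it suffices to find for each $z_0=(\mu_0,\Sigma_0)\in E$ a neighborhood $\mathcal W$ in $\Omega$ with $|\sigma_0|(\mathcal W\cap E)=0$. Fix $z_0$ and write $x_0=x(z_0)$.

**Step 1 (normalization).** Subtract $\Sigma_0$ from every covariance. This multiplies all the $e_z$ by one function, so it preserves nullity. We may thus assume $\Sigma_0=0$. Then $\Sigma U=0$ for every $\Sigma\in\mathcal F_0$.

Let $\mathcal Q$ be the finite set of covariances occurring in the fiber of $z_0$. Append each nonzero member of $\mathcal Q$ to the list $\mathcal F_1,\dots,\mathcal F_m$, as a one-point flat carrying the zero measure. No flat in the enlarged list contains $0$. For each $j\ge1$ we can therefore choose real vectors $u_j,w_j$ such that
$$
\Sigma u_j=w_j\ne0\qquad\text{for all }\Sigma\in\mathcal F_j .
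$$

**Step 2 (rotation and smoothing).** Let $\omega=e^{i\pi/4}$, and define
$$
g_z(t)=(2\pi)^{-R/2}\int_{\mathbb R^R}e_z(\omega y)\,e^{-(y-t)^\top(y-t)/2}\,dy .
$$
This is a form of the Bargmann transform [11]. Since $|e_z(\omega y)|\le e^{|\mu||y|}$, Fubini's theorem gives
$$
\sum_{j\ge0}\int g_z(t)\,\sigma_j(dz)=0\qquad\text{for all }t\in\mathbb C^R.\tag{3}
$$
Put $M=(I-i\Sigma)^{-1}$. Evaluating the Gaussian integral gives
$$
g_z(t)=c(z)\exp\big(\tilde\mu^\top t+\tfrac12t^\top\tilde\Sigma t\big),\qquad \tilde\mu=\omega M\mu,\qquad \tilde\Sigma=M-I,
$$
where $c(z)$ is continuous and nonzero. The map $z\mapsto(\tilde\mu,\tilde\Sigma)$ is injective. The matrix $\tilde\Sigma$ is symmetric, bounded and Lipschitz in $\Sigma$.

If $\Sigma u=w$, then $M(u-iw)=u$, and hence
$$
\tilde\Sigma(u-iw)=iw,\qquad (u-iw)^\top\tilde\mu=\omega\,u^\top\mu .\tag{4}
$$
Taking $w=0$ shows that
$$
g_z(t+\lambda)=e^{\omega\lambda^\top\mu}g_z(t)\qquad(z\in\Omega,\ \lambda\in U).\tag{5}
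$$

An eigenvalue $a$ of $\Sigma$ corresponds to the eigenvalue $ia/(1-ia)$ of $\tilde\Sigma$, whose real part is minus its squared modulus. Hence $\mathrm{Re}\,\lambda^\top\tilde\Sigma\lambda=-|\tilde\Sigma\lambda|^2$ for real $\lambda$. Now write
$$
g_z(t+\lambda)=g_z(\lambda)\exp\big((\tilde\mu+\tilde\Sigma\lambda)^\top t+\tfrac12t^\top\tilde\Sigma t\big).
$$
Using $\|e^f\|_n\le e^{\|f\|_n}$ and $\sqrt{Rn}\,|\tilde\Sigma\lambda|\le Rn+|\tilde\Sigma\lambda|^2/4$, we get
$$
\|g_z(\cdot+\lambda)\|_n\le\exp\big(Bn+B|\lambda|-\tfrac14|\tilde\Sigma\lambda|^2\big).\tag{6}
$$
This holds for all real $\lambda$, uniformly for $z$ in $\Omega$ and in the supports of the $\sigma_j$.

Fix $t_0\in\mathbb C^R$ with $|t_0|\le1$. Apply Lemma 1 with $p_j=u_j-iw_j$ and $q_j=iw_j$, both of which are nonzero, and set
$$
h_n(z)=\ell_n(g_z).
$$
By (6), $|h_n|\le e^{Bn}$ on $\Omega$.

**Step 3 (the other flats are negligible).** Fix $\eta\in U$ and $j\ge1$. For $z\in\mathrm{supp}\,\sigma_j$, let $f=g_z(\cdot+n\eta)$. We claim that
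$$
|\ell_n(f)|\le B^nn^{-n/2}\tag{7}
$$
uniformly in $z$, where $B$ may depend on $\eta$.

Suppose first that $w_j^\top\eta\ne0$. By (4), $|\tilde\Sigma\eta|\ge|w_j^\top\eta|/|p_j|$. Then (6) and Lemma 1(a) give $|\ell_n(f)|\le e^{Bn-\beta n^2}$ for some $\beta>0$, which implies (7).

Suppose next that $w_j^\top\eta=0$. By (4), $L_jf=bf$, where $b=\omega u_j^\top\mu$ is bounded. Let $y(t)=\bar p_j^\top t/|p_j|^2$, so that $p_j^\top\nabla y=1$, and put $f_0=e^{-by}f$. Then $L_jf_0=0$, and so $L_j^n(y^kf_0)=0$ for $k<n$. By Lemma 1(b),
$$
\ell_n(f)=\ell_n\Big(f_0\sum_{k\ge n}\frac{(by)^k}{k!}\Big).
$$
We have $\|by\|_n\le B\sqrt n$ and $\|f_0\|_n\le e^{Bn}$. The argument of $\ell_n$ on the right therefore has norm at most $e^{Bn}(B\sqrt n)^n/n!$. Lemma 1(a) now gives (7).

**Step 4 (polynomial weights).** Define the entire functions
$$
\Phi_n(\eta)=\int e^{n\omega\eta^\top x(z)}\,h_n(z)\,\sigma_0(dz),\qquad \eta\in\mathbb C^d .
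$$
They satisfy $|\Phi_n(\eta)|\le e^{Bn(1+|\eta|)}$. For real $\eta$, translate (3) by $n\eta$ and apply $\ell_n$. By (5) and (7), $|\Phi_n(\eta)|^{1/n}\to0$. Lemma 2 then shows that the supremum $\varepsilon_n$ of $|\Phi_n|$ over the closed unit polydisc satisfies $\varepsilon_n^{1/n}\to0$.

Cauchy's estimate gives
$$
\Big|\int x^\alpha h_n\,d\sigma_0\Big|\le\alpha!\,n^{-|\alpha|}\varepsilon_n .
$$
When $|\alpha|=O(n)$, the factor $\alpha!\,n^{-|\alpha|}$ is at most $e^{O(n)}$. Consequently
$$
\int\chi_n(x(z))\,h_n(z)\,\sigma_0(dz)\to0\tag{8}
$$
for every sequence of polynomials $\chi_n$ of degree $O(n)$ whose coefficients have absolute sum at most $e^{O(n)}$.

**Step 5 (limits near the fiber).** We claim that there is $\epsilon>0$, independent of $t_0$, such that uniformly for $z\in\Omega$,
$$
h_n(z)\to\begin{cases}g_z(t_0)&\text{if }\|\Sigma\|<\epsilon,\\ 0&\text{if }\|\Sigma-\Sigma_*\|<\epsilon\text{ for some }\Sigma_*\in\mathcal Q\setminus\{0\}.\end{cases}\tag{9}
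$$
Take $\epsilon$ smaller than half the distance between any two members of $\mathcal Q$. Let $\Sigma_*\in\mathcal Q$ and $\|\Sigma-\Sigma_*\|<\epsilon$. Write $g_z=f_z\,g_*$ with $g_*(t)=\exp(t^\top\tilde\Sigma_*t/2)$. Split $f_z=P+\rho$, where $P$ consists of the Taylor terms of degree less than $n$. For every $b\ge1$,
$$
\|\rho\|_n\le b^{-n}\|f_z(b\,\cdot)\|_n\le B_1b^{-n}\exp\big(B_1b\sqrt n+B_1b^2\epsilon n\big),\qquad \|g_*\|_n\le e^{B_1n},
$$
where $B_1$ depends only on $\Omega$. Choose $b=B_0e^{B_1+2}$ and require $\epsilon\le1/(B_1b^2)$. Then both $|\ell_n(\rho g_*)|$ and $|\rho(t_0)|$ are at most $B_1e^{-n+B_1b\sqrt n}$, which tends to zero.

If $\Sigma_*=0$, then $g_*=1$ and $\ell_n(P)=P(t_0)=g_z(t_0)-\rho(t_0)$. If $\Sigma_*\ne0$, the operator $L_j$ attached to the flat $\{\Sigma_*\}$ satisfies $L_j(Pg_*)=(p_j^\top\nabla P)g_*$ by (4). Thus $L_j^n(Pg_*)=0$, and so $\ell_n(Pg_*)=0$. This proves (9).

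**Step 6 (the cutoff).** By compactness, there is $\delta>0$ such that every $z\in\Omega$ with $|x(z)-x_0|<2\delta$ has covariance at distance less than $\epsilon$ from $\mathcal Q$. Decrease $\delta$ so that $|\sigma_0|$ gives no mass to $\{|x-x_0|=\delta\}$. Define
$$
\mathcal W=\{z\in\Omega:|x(z)-x_0|<\delta,\ \|\Sigma\|<\epsilon\}.
$$
This is a neighborhood of $z_0$, and it does not depend on $t_0$.

Choose $H>4\delta^2$ such that $y=|x-x_0|^2/H$ is at most $1$ on $\Omega$. For an integer $k\ge1$, consider the Bernstein polynomial
$$
\chi_n(x)=\sum_{0\le l\le kn\delta^2/H}\binom{kn}{l}y^l(1-y)^{kn-l}.
$$
It has degree $O(n)$ and coefficient sum at most $e^{O(n)}$, and it takes values in $[0,1]$ on $\Omega$. By the law of large numbers, it tends to $1$ where $|x-x_0|<\delta$ and to $0$ where $|x-x_0|>\delta$. Where $|x-x_0|\ge2\delta$, Hoeffding's inequality gives
$$
\chi_n\le\exp(-18kn\delta^4/H^2).
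$$
Fix $k$ so large that this decay dominates the bound $|h_n|\le e^{Bn}$.

By (9), the functions $\chi_nh_n$ are then uniformly bounded on $\Omega$ and converge $|\sigma_0|$-almost everywhere to $\mathbf 1_{\mathcal W}(z)\,g_z(t_0)$. Apply (8) to $P\chi_n$, where $P$ is any fixed polynomial. Dominated convergence yields
$$
\int_{\mathcal W}P(x(z))\,g_z(t_0)\,\sigma_0(dz)=0\qquad\text{for all }P\text{ and all }|t_0|\le1.\tag{10}
$$

**Step 7 (disintegration).** Let $\tau=\sigma_0|_{\mathcal W}$, and let $\kappa$ be the image of $|\tau|$ under $x$. Disintegrate $\tau=\int\tau_\xi\,\kappa(d\xi)$, where $\tau_\xi$ is a signed measure on the fiber $\{x=\xi\}$ and $|\tau|=\int|\tau_\xi|\,\kappa(d\xi)$.

Polynomials determine compactly supported measures. So (10) gives $\int g_z(t_0)\,\tau_\xi(dz)=0$ for $\kappa$-almost every $\xi$. This holds simultaneously for a countable dense set of $t_0$ in the unit ball, and therefore for all $t_0$ by continuity and analyticity.

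If the fiber is finite, Lemma 3 and the injectivity of $z\mapsto(\tilde\mu,\tilde\Sigma)$ force $\tau_\xi=0$. Hence $|\sigma_0|(\mathcal W\cap E)=0$. ∎

## C Identifiability details

### C.1 Proof of Theorem 1

List the curves of both specifications as $\Gamma^1,\dots,\Gamma^p$, with corresponding subtype flats $\mathcal F^1,\dots,\mathcal F^p$. The measure $\sigma=G-G'$ is null.

**Step 1 (the mixing measure in case (i)).** For $z=(\mu,\Sigma)\in\bigcup_i\Gamma^i$, let $\mathcal F(z)$ be the intersection of those $\mathcal F^i$ that contain $\Sigma$. Only finitely many flats arise in this way. Let $\sigma_{\mathcal F}$ be the restriction of $\sigma$ to $\{z:\mathcal F(z)=\mathcal F\}$.

Suppose $\sigma\ne0$. Choose $\mathcal F_0$ maximal under inclusion among the flats with $\sigma_{\mathcal F}\ne0$, and call the others $\mathcal F_1,\dots,\mathcal F_m$. The measure $\sigma_{\mathcal F_0}$ is carried by the compact set
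$$
\Omega=(\mathbb R^R\times\mathcal F_0)\cap\bigcup_{i:\,\mathcal F^i\supseteq\mathcal F_0}\Gamma^i .
$$
The direction of $\mathcal F_0$ lies in the loading space of every curve in this union. By (T), all fibers of $\Omega$ are finite.

If $\mathcal F(z)=\mathcal F_0$ and $\Sigma\in\mathcal F_j$ for some $j\ge1$, then $\mathcal F_j\supseteq\mathcal F_0$, because $\mathcal F_j$ is an intersection of flats $\mathcal F^i$ that contain $\Sigma$. This contradicts maximality. Thus $\sigma_{\mathcal F_0}$ is carried by the set $E$ of Proposition 1, and so it vanishes. This contradiction proves $G=G'$.

**Step 2 (the mixing measure in case (ii)).** Fix a subtype $c$ of $\Psi$, and let $\mathcal F_0$ be its flat. Write $\sigma$ as the signed sum of the weighted subtype measures of both specifications. Let $\sigma_0$ collect the terms whose flat equals $\mathcal F_0$, and let $\Omega$ be the union of their curves. Denote the other terms by $\sigma_j$, with flats $\mathcal F_j\ne\mathcal F_0$. Let $E_c$ be the set given by Proposition 1. We show that $\gamma_c(S)\in E_c$ almost surely when $S\sim P_c$.

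Suppose $\mathcal F_j$ meets $\mathcal F_0$. Its direction has dimension at most $K$ and differs from $\mathrm{col}A_c$. Hence some $u$ orthogonal to that direction has $A_c^\top u\ne0$. The condition $\Sigma_c(s)\in\mathcal F_j$ prescribes the vector $A_c\,\mathrm{diag}(\nu_c(s))A_c^\top u$. Since $A_c$ has full column rank, it prescribes the value of at least one fixed activation. By (T′), this event has probability zero.

For the fibers, Fubini's theorem provides $u\perp\mathrm{col}A_c$ with $u^\top\dot\theta_c\ne0$ almost everywhere. By the change-of-variables formula, $u^\top\theta_c$ pulls Lebesgue-null sets back to null sets. So $u^\top\theta_c(S)$ has a density. Banach's indicatrix theorem [14] implies that a continuous function of bounded variation on $[0,1]$ takes almost every value only finitely often. Apply it to the coordinate $u^\top\mu$ along each curve in $\Omega$. It follows that the fiber of $\gamma_c(S)$ is almost surely finite.

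The measures $\sigma_j$ with $j\ge1$ vanish on $E_c$ by its definition, and $\sigma_0$ vanishes there by Proposition 1. Hence $G$ and $G'$ have the same restriction to $\bigcup_cE_c$. This set has $G$-measure one and $G'$ is a probability measure, so $G=G'$. This completes part (a).

**Step 3 (subtypes and stages).** Under (S), the support of $G$ is the union of the disjoint compact connected sets $\Gamma_c$. These sets are therefore its connected components. The same holds for $G'$. Thus $C=C'$ and, after relabeling, $\Gamma_c=\Gamma'_c$ and $\pi_c=G(\Gamma_c)=\pi'_c$.

The map $\varphi_c=(\gamma'_c)^{-1}\circ\gamma_c$ is a homeomorphism of $[0,1]$. It carries $P_c$ to $P'_c$ and satisfies $\gamma_c=\gamma'_c\circ\varphi_c$.

**Step 4 (loadings, noise and activations).** Drop the index $c$, and write $a_k$ for the columns of $A$. We may assume $K'\le K$, by symmetry in case (i) and by hypothesis in case (ii).

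No activation is constant, so the span of the vectors $\nu(s)-\nu(0)$ lies in no coordinate hyperplane. It therefore contains a vector $\beta$ with no zero entry. The corresponding linear combination of the matrices $\Sigma(s)-\Sigma(0)$ gives
$$
A\,\mathrm{diag}(\beta)A^\top=A'\,\mathrm{diag}(\beta')A'^\top
$$
for some $\beta'$. The left side has rank $K$, so $K'=K$. The first columns of the two sides are $\beta_1a_1$ and $\beta_1'a_1'$. The unit diagonal gives $\beta_1=\beta_1'$, and then $a_1=a_1'$. Subtracting this rank-one term and repeating yields $A=A'$.

It follows that, for each $s$,
$$
D'-D=A\,\mathrm{diag}\big(\nu(s)-\nu'(\varphi(s))\big)A^\top .
$$
Suppose $k$ is the first index at which $\nu(s)$ and $\nu'(\varphi(s))$ differ. By triangularity, column $k$ of the right side is a nonzero multiple of $a_k$. It has at least two nonzero entries, which is impossible for a diagonal matrix. Hence $\nu=\nu'\circ\varphi$ and $D=D'$. ∎

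### C.2 Proof of Corollary 1

Let a second ELPAC parameter satisfying (S) give the same law of $Y$. In both parameters, rescale the loading columns to have unit diagonal and absorb the scales into the activations.

On each shell, the projection of $\theta_c$ onto $(\mathrm{col}A_c)^\perp$ is a polynomial with nonzero increment. Its derivative therefore vanishes at only finitely many points. Each activation takes each value finitely often, and $P_c$ has a density. So (T′) holds, and Theorem 1 applies in case (ii). It remains to determine the warps $\varphi_c$ and the column scales.

On the logit scale, $\varphi_c$ is a monotone bijection that carries one nondegenerate normal law to another. It is therefore a map $y\mapsto ay+b$ with real $a\ne0$ and real $b$.

Let $\varsigma(y)=1/(1+e^{-y})$. Choose a stage interval that lies in one shell and whose image under $\varphi_c$ also lies in one shell. A suitable coordinate of $\theta_c=\theta'_c\circ\varphi_c$ gives
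$$
P(\varsigma(y))=Q(\varsigma(ay+b))
$$
on an interval, where $P$ and $Q$ are non-constant polynomials. Both sides are meromorphic on $\mathbb C$, so they have the same poles. The poles of $\varsigma$ are the odd multiples of $i\pi$, and it follows that $b=0$ and $|a|=1$.

If $a=-1$, then $\varphi_c(s)=1-s$ and
$$
\theta_c(1)-\theta_c(0)=-\big(\theta_c'(1)-\theta'_c(0)\big).
$$
Both increments obey the same coordinatewise sign constraints, so both vanish. The sign constraints then force every $V_{c,j}$ with $j\ge1$ to vanish, contrary to hypothesis. Hence $\varphi_c$ is the identity.

Finally, in the original scaling, $\log\nu_{c,k}-\log\nu'_{c,k}$ is constant. As in [1], the centering fixes this constant. The B-splines are linearly independent and sum to one, so every coefficient difference equals the constant, and these differences sum to zero. The original activations and loadings therefore agree. ∎

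### C.3 Proof of Corollary 2

Conditions (T), (S) and (F) persist when a coordinate is appended to $\mathcal O$. Theorem 1 therefore applies to each panel $\mathcal O\cup\{r\}$. By (S) on $\mathcal O$, the resulting relabeling and warps are determined by the coordinates in $\mathcal O$, so they do not depend on $r$. Collecting the rows of $\theta_c$ and $A_c$ and the diagonal entries of $D_c$ over all $r$ gives the conclusion. ∎
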